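\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\tG}{\widetilde G}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Almost Sure Joint Approximation of Extreme Sample Eigenvalues and Eigenvectors in the Spiked Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spiked population model, the packs of sample eigenvalues outside the Mar\v{c}enko--Pastur sea are known to converge jointly in distribution to the spectra of Gaussian matrices. We strengthen this to an almost sure invariance principle with a polynomial error. As the sample size $N$ and the dimension grow along one data array, all packs are given, up to $O(N^{-1/2-\delta})$, by an explicit function of two fixed-size matrices: the sample covariance of the signal, and an independent stationary Gaussian matrix process at time $\log N$. The eigenvectors are approximated on the same probability space, for spikes of any multiplicity. The noise needs only four moments, and this cannot be weakened. The signal vectors need not be independent or have four moments; it suffices that their sample covariance converges at some polynomial rate. The joint central limit theorem follows, as do a joint compact law of the iterated logarithm and a Darling--Erd\H{o}s theorem.
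\end{abstract}

\section{Introduction}\label{sec1}

Consider an infinite data array whose $i$-th row consists of a signal $\xi_i\in\R^r$ followed by noise coordinates $\eta_{i1},\eta_{i2},\dots$. At stage $N$ we observe the first $N$ rows and the first $p=p_N\ge1$ noise coordinates. The sample covariance matrix is
\[
S_N=(X_\xi,X_\eta)^T(X_\xi,X_\eta),\qquad
X_\xi=\frac{(\xi_1,\dots,\xi_N)^T}{\sqrt N},\qquad
X_\eta=\frac{(\eta_{ia})_{i\le N,\,a\le p}}{\sqrt N}.
\]
We study the extreme eigenvalues and eigenvectors of the whole sequence $(S_N)$. The following is assumed for some $\kappa\in(0,1/2]$.
\begin{itemize}
\item[(A1)] The $\eta_{ia}$ are real and i.i.d., with mean zero, variance one and finite fourth moment.
\item[(A2)] The sequence $p_N$ is nondecreasing, and $y_N:=p_N/N=y+O(N^{-\kappa})$ with $y\in(0,\infty)$.
\item[(A3)] The sequence $\xi=(\xi_i)$ is independent of the noise. Almost surely,
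\[
\Sigma_N:=\frac1N\sum_{i\le N}\xi_i\xi_i^T=\Sigma+O(N^{-\kappa}),\qquad
\Sigma=\operatorname{diag}(\alpha_1I_{r_1},\dots,\alpha_qI_{r_q}),
\]
where $\alpha_1>\dots>\alpha_q>0$ are constants.
\end{itemize}

For i.i.d.\ centered $\xi_i$ this is Johnstone's spiked population model \cite{Jo}. In that case (A3) holds for some $\kappa$ as soon as a moment of order greater than two is finite, by the Marcinkiewicz--Zygmund law. But (A3) also admits time series with long memory, and deterministic signals such as periodic ones.

A spike with $|\alpha_j-1|>\sqrt y$ pulls a \emph{pack} of $r_j$ sample eigenvalues out of the sea $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt y)^2$; see \cite{BBP,BS}. Paul \cite{Pa} found the fluctuations for real Gaussian data, and Bai and Yao \cite{BY} found the limit law of one pack under four moments. Our starting point is the main theorem of Shi \cite{Sh}, which gives the joint limit law of all packs when $y<1$ and the $\xi_i$ are i.i.d.\ with four moments; see also \cite{WSY,JY}. Distributional limits have since been obtained for general population covariances \cite{JB,ZZPZ}, for nearly critical or diverging spikes \cite{BDWW}, and for missing data \cite{CLYZ}. We do not pursue those extensions of the model. The closest work to ours is that of D\"ornemann and Paul \cite{DP}. They let the number of rows range over $[t_0N,N]$ with the dimension held at $p_N$, and prove weak convergence of the resulting process of packs.

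These are all statements about convergence in distribution, and they do not describe the path of the fluctuations as $N\to\infty$. At the edge of the sea, pathwise questions have been answered by laws of fractional logarithm \cite{PZ,BCEHK,Ya}. For the packs we prove a strong approximation: a single coupling with a Gaussian process, valid for all large $N$, whose error is smaller than the fluctuations by a power of $N$. We know of no such approximation in the literature, even for Gaussian data.

We write $\lambda_s(H)$ for the $s$-th largest eigenvalue of $H$, and $\eig(H)$ for the ordered list of eigenvalues. The norm $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and transposes are taken without conjugation. Constants in almost sure bounds may be random. Let $I_j=\{s:\Sigma_{ss}=\alpha_j\}$, let $\Pi_j$ be the projection onto these coordinates, and let $[H]_j$ be the $I_j\times I_j$ block of $H$. Put
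\[
\mathcal J=\{j:|\alpha_j-1|>\sqrt y\},\qquad
\psi_N(\alpha)=\alpha+\frac{y_N\alpha}{\alpha-1},\qquad
\theta_j=\frac{y}{(\alpha_j-1)^2},\qquad \delta=\frac{\kappa}{500},
\]
and define $\psi$ like $\psi_N$, with $y$ in place of $y_N$.

\begin{definition}
Let $W_1,W_2,\dots$ be independent, continuous, centered Gaussian processes of real symmetric $r\times r$ matrices, with
\[
\E\,W_m(t)_{ab}W_m(t')_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})\,e^{-(m+1/2)|t-t'|}.
\]
For complex $\alpha$ with $|\alpha-1|>\sqrt y$, set
\[
Z(t,\alpha)=\sum_{m\ge1}\Big(\frac{\sqrt y}{\alpha-1}\Big)^m\Sigma^{1/2}W_m(t)\Sigma^{1/2},\qquad
\Gamma(t)=\sum_{j\in\mathcal J}\Pi_jZ(t,\alpha_j)\Pi_j .
\]
\end{definition}

The blocks $[\Gamma]_j$ are independent stationary processes. At each time they are multiples of GOE matrices, and a diagonal entry has covariance function $2\alpha_j^2\theta_je^{-3|t|/2}/(1-\theta_je^{-|t|})$.

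Subsections \ref{sec1.1} and \ref{sec1.2} state the results. Sections \ref{sec2} and \ref{sec3} derive them from an invariance principle for bilinear forms, which is proved in Section \ref{sec4}. Section \ref{sec5} concludes.

\subsection{Main result for eigenvalues}\label{sec1.1}

For $j\in\mathcal J$ and $s\in I_j$, let $\widehat\lambda^{(s)}_N=\lambda_s(S_N)$ if $\alpha_j>1$, and $\widehat\lambda^{(s)}_N=\lambda_{p+s}(S_N)$ if $\alpha_j<1$.

\begin{theorem}\label{main}
Assume (A1)--(A3). On an extension of the probability space one can construct $(W_m)_{m\ge1}$, independent of $\xi$, so that almost surely, for all $j\in\mathcal J$ and $s\in I_j$,
\begin{equation}\label{eq:main}
\widehat\lambda^{(s)}_N=\psi_N\Big(\lambda_s\big(\Sigma_N+N^{-1/2}\Gamma(\log N)\big)\Big)+O(N^{-1/2-\delta}).
\end{equation}
\end{theorem}

\begin{remark}
If $\alpha_1>1+\sqrt y$, the fourth moment in (A1) is necessary. Without it, $\limsup\lambda_1(X_\eta^TX_\eta)=\infty$ almost surely \cite{BSY}, and so $\lambda_1(S_N)$ is unbounded. We have not tried to optimize $\delta$.
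\end{remark}

Write $\mathbf d_N=(\widehat\lambda^{(s)}_N-\psi_N(\alpha_j))_{j\in\mathcal J,\,s\in I_j}$. Theorem \ref{main} turns limit theorems for the fixed-size matrix $\Sigma_N$ into limit theorems for $\mathbf d_N$.

\begin{corollary}\label{weak}
Assume (A1)--(A3). Suppose that $b_N\to\infty$, that $b_N/\sqrt N\to b\in[0,\infty)$, and that $b_N(\Sigma_N-\Sigma)$ converges in law to $B$. Then, with $B$ independent of $\Gamma$,
\[
b_N\mathbf d_N\xrightarrow{D}\Big((1-\theta_j)\eig[B+b\,\Gamma(0)]_j\Big)_{j\in\mathcal J}.
\]
\end{corollary}

\begin{remark}\label{recover}
Let the $\xi_i$ be i.i.d.\ with four moments and take $b_N=\sqrt N$. Then the matrices $G^{(j)}=(1-\theta_j)[B+\Gamma(0)]_j$ are jointly Gaussian, with
\begin{multline*}
\operatorname{Cov}(G^{(j)}_{ab},G^{(j')}_{cd})=(1-\theta_j)(1-\theta_{j'})\operatorname{Cov}(\xi_{1a}\xi_{1b},\xi_{1c}\xi_{1d})\\
+\delta_{jj'}\alpha_j^2\theta_j(1-\theta_j)(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}).
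\end{multline*}
This is \cite[Theorem 1.1]{Sh}, with $y=\gamma^{-2}$ and with the prefactor there absorbed into $G^{(j)}$. Monotonicity of $p_N$ is no restriction in Corollary \ref{weak}: every subsequence has a further subsequence on which $p_N$ increases, and rounded linear interpolation extends it to a sequence satisfying (A2). For other signals $B$ may be non-Gaussian, for instance stable.
\end{remark}

The next two statements do not follow from weak convergence. The second uses the polynomial size of the error in \eqref{eq:main}.

\begin{corollary}\label{lil}
Assume (A1)--(A3), and let the $\xi_i$ be i.i.d.\ with $\E|\xi_1|^4<\infty$. Put $a_N=\sqrt{2\log\log N}$.
\begin{itemize}
\item[(i)] Let $\mathcal V$ be the covariance operator of $(G^{(j)})_{j\in\mathcal J}$. Almost surely $\sqrt N\mathbf d_N/a_N$ is bounded, and its set of limit points is the image of the ellipsoid $\{\mathcal V^{1/2}x:|x|\le1\}$ under the map $(H_j)_j\mapsto(\eig H_j)_j$.
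\item[(ii)] Suppose also that $\xi_1$ has a finite moment of order greater than four, and that $j\in\mathcal J$ and $I_j=\{s\}$. Let $v^2=\operatorname{Var}G^{(j)}$ and $c=\frac12+2\alpha_j^2\theta_j/v^2$. Then, as $n\to\infty$,
\[
a_n\max_{N\le n}\frac{\sqrt N(\widehat\lambda^{(s)}_N-\psi_N(\alpha_j))}{v}-a_n^2-\frac12\log\log\log n-\log\frac{c}{\sqrt\pi}
\]
converges in law to the distribution $\exp(-e^{-x})$.
\end{itemize}
\end{corollary}

For sums of independent variables the constant in (ii) would be $c=1/2$. The excess comes from the noise, which decorrelates faster than the signal.

\subsection{Main result for eigenvectors}\label{sec1.2}

Choose orthonormal eigenvectors of $S_N$, and let $\widehat u^{(s)}\in\R^r$ consist of the first $r$ coordinates of the one belonging to $\widehat\lambda_N^{(s)}$. Put $\widehat P_{j,N}=\sum_{s\in I_j}\widehat u^{(s)}\widehat u^{(s)T}$. For a simple spike, the $(s,s)$ entry of this matrix is the squared cosine between the sample and population eigenvectors. Let $e_{s,N}$ be orthonormal eigenvectors of $\Sigma_N$, in decreasing order of eigenvalues. Put $\phi_N(\alpha)=\alpha\psi_N'(\alpha)/\psi_N(\alpha)$ and $\phi(\alpha)=\alpha\psi'(\alpha)/\psi(\alpha)$.

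\begin{theorem}\label{vec}
With the same processes as in Theorem \ref{main}, almost surely, for all $j\in\mathcal J$,
\[
\widehat P_{j,N}=\sum_{s\in I_j}\phi_N(\lambda_s(\Sigma_N))\,e_{s,N}e_{s,N}^T+N^{-1/2}\Upsilon_j(\log N)+O(N^{-1/2-\delta}),
\]
where
\[
\Upsilon_j(t)=\Pi_j\,\partial_\alpha\big(\phi(\alpha)Z(t,\alpha)\big)\big|_{\alpha=\alpha_j}\Pi_j
+\phi(\alpha_j)\sum_{i\ne j}\frac{\Pi_iZ(t,\alpha_j)\Pi_j+\Pi_jZ(t,\alpha_j)\Pi_i}{\alpha_j-\alpha_i}.
\]
\end{theorem}

\section{Almost sure behavior of eigenvalues}\label{sec2}

As in \cite{Pa,BY,Sh}, we eliminate the noise block by a Schur complement. This leads to the $r\times r$ matrix
\[
K_N(\alpha)=\alpha X_\xi^T\big(\psi_N(\alpha)-X_\eta X_\eta^T\big)^{-1}X_\xi .
\]
Fix $\varrho>0$ so small that, for each $j\in\mathcal J$, the disc $\mathbb D_j=\{|\alpha-\alpha_j|\le3\varrho\}$ lies in $\{\Re\alpha>0,\ |\alpha-1|>\sqrt y\}$ and contains no other $\alpha_i$. Theorem \ref{tool} constructs $(W_m)$, independent of $\xi$, such that almost surely
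\begin{equation}\label{approx}
\max_{j\in\mathcal J}\sup_{|\alpha-\alpha_j|\le\varrho}\big|K_N(\alpha)-\Sigma_N-N^{-1/2}Z(\log N,\alpha)\big|=O(N^{-1/2-\delta}).
\end{equation}
The lemmas of the next subsection do not use this fact.

\subsection{Properties of $Z$ and $K_N$}

\begin{lemma}\label{Zreg}
Let $\mathcal C\subset\{|\alpha-1|>\sqrt y\}$ be compact. Almost surely $Z$ is analytic in $\alpha$, and uniformly for $\alpha\in\mathcal C$ and $1\le t\le t'\le t+1$,
\[
|Z(t,\alpha)|+|\partial_\alpha Z(t,\alpha)|=O(t),\qquad |Z(t',\alpha)-Z(t,\alpha)|=O(t)\,|t'-t|^{2/5}.
\]
\end{lemma}

\begin{proof}
Let $H_{m,n}$ be the supremum norm plus the $2/5$-H\"older seminorm of $W_m$ on $[n,n+2]$. The increments of $W_m$ are Gaussian with variance $O(m|t-t'|)$, so Kolmogorov's criterion gives $\E H_{m,n}^2\le Cm$. For $\vartheta<1$, the sum $\sum_m\vartheta^mH_{m,n}$ therefore has a second moment bounded in $n$. By Borel--Cantelli it is $O(n)$. This gives locally uniform convergence of the series and the bounds on $Z$. Cauchy's estimate gives the bound on $\partial_\alpha Z$.
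\end{proof}

\begin{lemma}\label{Kreg}
Almost surely, the following hold for all large $N$ and all $j\in\mathcal J$. On a fixed neighborhood of $\mathbb D_j$, the function $K_N$ is analytic and bounded uniformly in $N$. There, the Schur complement of the noise block in $\psi_N(\alpha)-S_N$ is
\begin{equation}\label{schur}
\frac{\psi_N(\alpha)}{\alpha}\big(\alpha-K_N(\alpha)\big).
\end{equation}
For real $\alpha\in\mathbb D_j$,
\begin{equation}\label{count}
\#\{s:\lambda_s(S_N)>\psi_N(\alpha)\}=p\,\mathbf 1_{\alpha_j<1}+\#\{s:\lambda_s(K_N(\alpha))>\alpha\}.
\end{equation}
\end{lemma}

\begin{proof}
Under (A1), the largest eigenvalue of $X_\eta^TX_\eta$ tends to $\lambda_+$ almost surely, and for $y<1$ the smallest tends to $\lambda_-$ \cite{YBK,BYin}. We have $\Im\psi(\alpha)=\Im\alpha\,(1-y/|\alpha-1|^2)$, so on $\mathbb D_j$ the function $\psi$ is real only at real points. Its values at those points lie in $(\lambda_+,\infty)$ if $\alpha_j>1$. They lie in $(0,\lambda_-)$ if $\alpha_j<1$, which forces $y<1$. Hence, near $\mathbb D_j$, the point $\psi_N(\alpha)$ stays at a positive distance from zero and from the spectrum of $X_\eta^TX_\eta$. This proves the first claim.

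Formula \eqref{schur} follows from $I+X_\eta(\lambda-X_\eta^TX_\eta)^{-1}X_\eta^T=\lambda(\lambda-X_\eta X_\eta^T)^{-1}$. Finally, the number of negative eigenvalues of a symmetric matrix is the sum of the numbers for an invertible diagonal block and for its Schur complement. Since $\psi_N(\alpha)/\alpha>0$, this gives \eqref{count}.
\end{proof}

\begin{lemma}\label{pert}
Let $E,E'$ be sufficiently small real symmetric matrices with $[E']_j=0$. For $s\in I_j$,
\[
|\lambda_s(\Sigma+E+E')-\lambda_s(\Sigma+E)|\le C|E'|(|E|+|E'|).
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\lambda_s(\Sigma+E+xE')$ is Lipschitz on $[0,1]$. Almost everywhere its derivative is $e^TE'e$, for a corresponding unit eigenvector $e$. The eigenvalue equation gives $|(\Sigma-\alpha_j)e|\le2(|E|+|E'|)$, so $|e-\Pi_je|\le C(|E|+|E'|)$. Now use $\Pi_jE'\Pi_j=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

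Let $\nu=\lambda_s(\Sigma_N+N^{-1/2}\Gamma(\log N))$. By (A3) and Lemma \ref{Zreg}, $\nu=\alpha_j+o(N^{-\kappa/2})$. Consider real $\alpha$ with $|\alpha-\alpha_j|\le N^{-\kappa/2}$. By Lemma \ref{Zreg}, we may replace $Z(\log N,\alpha)$ by $Z(\log N,\alpha_j)$ in \eqref{approx}. By Lemma \ref{pert}, replacing the latter by $\Gamma(\log N)$ changes the $s$-th eigenvalue by $O(N^{-1/2-\kappa}\log^2N)$. Weyl's inequality thus gives, uniformly in such $\alpha$,
\[
|\lambda_s(K_N(\alpha))-\nu|\le C_1N^{-1/2-\delta}
\]
for some random $C_1>0$. Put $\alpha^\pm=\nu\pm2C_1N^{-1/2-\delta}$. Then $\lambda_s(K_N(\alpha^-))>\alpha^-$ and $\lambda_s(K_N(\alpha^+))<\alpha^+$. By \eqref{count},
\[
\psi_N(\alpha^-)<\widehat\lambda^{(s)}_N\le\psi_N(\alpha^+).
\]
Since $\psi_N'$ is bounded on $\mathbb D_j$, this proves \eqref{eq:main}.\qed

\subsection{Proofs of the corollaries}

Let $E_N=\Sigma_N-\Sigma+N^{-1/2}\Gamma(\log N)$. Apply Lemma \ref{pert} with $E=\Pi_jE_N\Pi_j$ and $E'=E_N-E$, and expand $\psi_N$ at $\alpha_j$. Theorem \ref{main} then gives, almost surely,
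\begin{equation}\label{lin}
\mathbf d_N=\big((1-\theta_j)\eig[E_N]_j\big)_{j\in\mathcal J}+O\big(|E_N|^2+N^{-\kappa}|E_N|+N^{-1/2-\delta}\big).
\end{equation}
Corollary \ref{weak} follows, because $\Gamma$ is stationary and independent of $\xi$.

For Corollary \ref{lil} we use two classical facts. First, partial sums of i.i.d.\ centered vectors with finite variance can be coupled with a Brownian motion up to an almost sure error $o(\sqrt Na_N)$ \cite{Ph}. For scalars with a moment of order $b\in(2,3]$, the error can be made $o(N^{1/b})$ \cite{Ma}. Second, let $X$ be a continuous stationary standard Gaussian process whose correlation decays exponentially and equals $1-c|t|+o(|t|)$ near zero, with $c>0$. By \cite{Pi1,Pi2}, $\limsup X(t)/\sqrt{2\log t}=1$ almost surely, and
\begin{equation}\label{gumbel}
\sqrt{2\log T}\max_{[0,T]}X-2\log T-\tfrac12\log\log T-\log(c/\sqrt\pi)
\end{equation}
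converges in law to $\exp(-e^{-x})$.

Couple $N(\Sigma_N-\Sigma)$ with a matrix Brownian motion $B(N)$. We build $B$ from $\xi$ and fresh randomness, so it is independent of $\Gamma$. The process
\[
\mathcal X(t)=\big((1-\theta_j)[e^{-t/2}B(e^t)+\Gamma(t)]_j\big)_{j\in\mathcal J}
\]
is stationary and Gaussian, and $\mathcal X(0)$ has the nondegenerate covariance $\mathcal V$. It obeys the H\"older bound of Lemma \ref{Zreg}, by the same proof, so its oscillation on $[\log N,\log(N+1)]$ is $O(N^{-1/3})$. By \eqref{lin}, $\sqrt N\mathbf d_N=\eig\mathcal X(\log N)+o(a_N)$, block by block.

To identify the limit points we use Finkelstein's device \cite{Fi}. Append an independent standard Ornstein--Uhlenbeck coordinate to $\mathcal V^{-1/2}\mathcal X(t)$, and divide by $\sqrt{2\log t}$. Almost surely, the projection on every direction in a countable dense set has upper limit $1$. So this process is bounded as $t\to\infty$, and its limit set lies in the unit ball and contains the unit sphere. Deleting the extra coordinate leaves exactly the unit ball. This proves (i).

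For (ii), use instead the scalar coupling for $\sum_{i\le N}(\xi_{is}^2-\alpha_j)$. By \eqref{lin}, the normalized eigenvalue equals $X(\log N)+O(N^{-c'})$ for some $c'>0$, where $X$ has correlation
\[
\frac{(1-\theta_j)^2}{v^2}\Big(\operatorname{Var}(\xi_{1s}^2)e^{-|t|/2}+2\alpha_j^2\sum_{m\ge1}\theta_j^me^{-(m+1/2)|t|}\Big)=1-c|t|+o(|t|).
\]
The terms with $N\le\log n$ are $O(\sqrt{\log\log\log n})=o(a_n)$, so with probability tending to one they do not attain the maximum. For the other terms, the approximation and discretization errors are $o(1/a_n)$. Now apply \eqref{gumbel} with $T=\log n$.\qed

\section{Almost sure result for eigenvectors}\label{sec3}

\begin{proof}[Proof of Theorem \ref{vec}]
The map $\psi_N$ is injective on $\{|\alpha-1|>\sqrt{y_N}\}$. It therefore sends the circle $|\alpha-\alpha_j|=\varrho$ to a simple, positively oriented contour. By \eqref{approx}, $K_N\to\Sigma$ uniformly on this circle. Hence \eqref{schur} shows that the contour meets no eigenvalue of $S_N$, and \eqref{count} at $\alpha_j\pm\varrho$ shows that it encloses exactly the $j$-th pack.

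The upper left block of $(\psi_N(\alpha)-S_N)^{-1}$ is the inverse of \eqref{schur}. The Riesz formula and a change of variable give
\[
\widehat P_{j,N}=\frac1{2\pi i}\oint_{|\alpha-\alpha_j|=\varrho}\phi_N(\alpha)\big(\alpha-K_N(\alpha)\big)^{-1}d\alpha .
\]
By \eqref{approx}, (A2), (A3) and Lemma \ref{Zreg}, the integrand equals
\[
\phi_N(\alpha)(\alpha-\Sigma_N)^{-1}+N^{-1/2}\phi(\alpha)(\alpha-\Sigma)^{-1}Z(\log N,\alpha)(\alpha-\Sigma)^{-1}+O(N^{-1/2-\delta}).
\]
The first term has simple poles at $\lambda_s(\Sigma_N)$, $s\in I_j$, and gives the sum in the theorem. In the second term, insert $(\alpha-\Sigma)^{-1}=\sum_i\Pi_i/(\alpha-\alpha_i)$. Its only enclosed pole is $\alpha_j$, with residue $N^{-1/2}\Upsilon_j(\log N)$.
\end{proof}

\section{Proof of the invariance principle for bilinear forms}\label{sec4}

\begin{theorem}\label{tool}
Under (A1)--(A3), an extension of the probability space carries processes $(W_m)$, independent of $\xi$, for which \eqref{approx} holds almost surely.
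\end{theorem}

We add rows and columns one at a time, and move the spectral parameter so that the bilinear form is almost a martingale. We then couple all these martingales with $Z$ at once. All estimates are made away from the real axis, where resolvents are bounded deterministically, and a subharmonicity argument returns to the axis.

Several ingredients have precedents. Martingale central limit theorems for such forms at one size go back to Bai, Miao and Pan \cite{BMP}. Martingales in the matrix size are used at the spectral edge in \cite{BCEHK}. Moving the spectral parameter is a discrete version of the method of characteristics (see, for example, \cite{vSW}), and the matrix \eqref{bethe} has the form of the Bethe Hessian \cite{SKZ}. The expansion of $Z$ into independent modes parallels Borodin's description of Chebyshev statistics of minors \cite{Bo}.

Until Subsection \ref{sec4.4} we condition on $\xi$. We treat it as a deterministic sequence with $|\Sigma_n-\Sigma|\le C_0n^{-\kappa}$ for all $n$. Taking traces gives
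\begin{equation}\label{xi}
\sum_{n<i\le n'}|\xi_i|^2\le C\big(n'-n+n'^{\,1-\kappa}\big),\qquad |\xi_n|^2\le Cn^{1-\kappa}.
\end{equation}
Put $\ep=\kappa/6$.

\subsection{Adding one row or one column}

List the rows and the noise columns in order of arrival: stage $N$ adds row $N$ and then columns $p_{N-1}+1,\dots,p_N$, where $p_0=0$. Call the items of this list \emph{vertices}. Stage $N$ ends with vertex $k(N)=N+p_N$. Suppose that the first $k$ vertices comprise $n_k$ rows and $d_k$ columns. Let $X_k$ be the corresponding $n_k\times d_k$ corner of $(\eta_{ia})$, and let $\E_k$ denote expectation given $X_k$. Put $\chi_k=\xi_i$ if vertex $k$ is row $i$, and $\chi_k=0$ if it is a column. Let $\Xi_k$ be the matrix with rows $\chi_1^T,\dots,\chi_k^T$.

For nonreal $\tau$ let $z=\tau^{-1/2}$, using the principal branch. Grouping the vertices by type, define
\begin{equation}\label{bethe}
\mathcal A_k=\begin{pmatrix}(1+z^2d_k)I&-zX_k\\-zX_k^T&(1+z^2n_k)I\end{pmatrix},\qquad
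G_k=\mathcal A_k^{-1},\qquad U_k(\tau)=\Xi_k^T(G_k-I)\Xi_k,
\end{equation}
with $U_0=0$. Drop the index $k$ and put $\zeta=(\tau+n)(\tau+d)/\tau$ and $R=(\zeta-XX^T)^{-1}$. Then
\begin{equation}\label{inverse}
G=\begin{pmatrix}(\tau+n)R&\tau^{1/2}RX\\ \tau^{1/2}X^TR&(\tau+d)(\zeta-X^TX)^{-1}\end{pmatrix}.
\end{equation}
For $k=k(N)$ and $\tau=N(\alpha-1)$ we have $\zeta=N\psi_N(\alpha)$. Hence
\begin{equation}\label{UK}
U_{k(N)}(N(\alpha-1))=N\big(K_N(\alpha)-\Sigma_N\big).
\end{equation}

\begin{definition}
Fix $\Lambda>1$. For $L\ge1$, the pair $(\tau,k)$ is $L$-admissible if
\[
|\tau|\le\Lambda L,\qquad|\Im\tau|\ge L/\Lambda,\qquad k\le\Lambda L,\qquad n_kd_k\le(1-1/\Lambda)|\tau|^2 .
\]
\end{definition}

Admissibility persists when $k$ is decreased. In Subsections 4.1--4.3 all pairs are admissible. Constants may depend on $\Lambda$, $C_0$ and the model, but the exponents depend only on $\kappa$.

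We have $|\zeta|\le CL$ and $|\Im\zeta|=|\Im\tau|(1-nd/|\tau|^2)\ge L/\Lambda^2$. By the singular value decomposition of $X$, every block in \eqref{inverse} has norm at most $C$. Formula \eqref{inverse} remains valid if $X$ is replaced by a submatrix while the numbers $n,d$ are kept. Therefore
\begin{equation}\label{bounded}
\text{every principal submatrix of $\mathcal A_k$ has an inverse of norm at most $C$.}
\end{equation}

Consider step $k$, and abbreviate $G=G_{k-1}$, $\Xi=\Xi_{k-1}$ and $\chi=\chi_k$. Let $Q$ project onto the earlier vertices whose type is opposite to that of $k$. Let $w=Qw\in\R^{k-1}$ be the vector of new noise entries. Then
\[
\mathcal A_k=\begin{pmatrix}\mathcal A_{k-1}+z^2Q&-zw\\-zw^T&1+z^2\tr Q\end{pmatrix}.
\]
Put $\tG=(\mathcal A_{k-1}+z^2Q)^{-1}$, so that $\tG-G=-z^2GQ\tG$ has norm $O(1/L)$. Block inversion gives
\begin{equation}\label{block}
G_k=\begin{pmatrix}\tG&0\\0&0\end{pmatrix}+g\begin{pmatrix}z\tG w\\1\end{pmatrix}\begin{pmatrix}z\tG w\\1\end{pmatrix}^T,\qquad g=\frac1{1-\beta},
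\end{equation}
where
\[
\beta=\beta_0+\beta_1,\qquad\beta_0=z^2\tr Q(\tG-I),\qquad\beta_1=z^2(w^T\tG w-\tr Q\tG).
\]
By \eqref{bounded}, $g$ and $\beta_0$ are bounded. Also $g-1=g\beta=\beta+g\beta^2$.

Let $h=zQ\tG\Xi$, with rows $h_v^T$, and let $u=h^Tw$. Since $|\Xi|^2\le CL$, we have $|h|\le C$ and $\Xi^T(\tG-G)\Xi=-h^Th+O(1/L)$. Thus \eqref{block} yields
\begin{equation}\label{step}
U_k-U_{k-1}=\Delta_k+\mathcal E_k+O(1/L),
\end{equation}
where
\[
\Delta_k=\chi u^T+u\chi^T+uu^T-h^Th,\qquad \mathcal E_k=(g-1)(\chi+u)(\chi+u)^T .
\]
Note that $\E_{k-1}\Delta_k=0$. The diagonal of \eqref{bethe} was chosen to produce this cancellation.

Let $c_3,c_4$ be the third and fourth cumulants of $\eta_{11}$. Let the complex symmetric matrices $H,H'$ and the vector $e$ depend only on $X_{k-1}$ and be supported on the range of $Q$. Direct expansion gives
\begin{equation}\label{moments}
\begin{gathered}
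\E_{k-1}(w^THw-\tr H)(w^TH'w-\tr H')=2\tr HH'+c_4\sum_vH_{vv}H'_{vv},\\
\E_{k-1}(w^THw-\tr H)\,w^Te=c_3\sum_vH_{vv}e_v,\qquad \E_{k-1}|w^Te|^4\le C|e|^4 .
\end{gathered}
\end{equation}
Write $m_k=1+|\chi_k|^2$, so that $\sum_{i\le k}m_i\le CL$. From \eqref{moments},
\begin{equation}\label{basic}
\E_{k-1}|\beta_1|^2\le C/L,\qquad\E_{k-1}|u|^4\le C,\qquad\E_{k-1}|\Delta_k|^2\le Cm_k .
\end{equation}

\begin{lemma}\label{apriori}
The following bounds hold.
\begin{itemize}
\item[(a)] $\E|\beta_0|\le C/L$ and $\E|\beta|^2\le C/L$.
\item[(b)] $\E\max_{i\le k}|U_i|\le CL^{1/2}$. Moreover $\E|e^T(G_k-I)e'|\le CL^{-1/2}$ for deterministic real unit vectors $e,e'$.
\item[(c)] $\E\sum_v|h_v|^4\le CL^{-\kappa}$ and $\E|u|^4\mathbf 1\{|u|>L^{\kappa/4}\}\le CL^{-2\ep}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $P$ project onto the vertices of one type, and let $\Phi_k=\tr P(G_k-I)$. Put $\pi=1$ if vertex $k$ has that type, and $\pi=0$ otherwise. Set $b=z^2\tr Q\tG P\tG$ and $\beta_2=z^2w^T\tG P\tG w-b$. Then $|b|\le C$, $\E_{k-1}\beta_2=0$ and $\E_{k-1}|\beta_2|^2\le C/L$. Since $\tr P(\tG-G)=-b+O(1/L)$, formula \eqref{block} gives
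\begin{align*}
\Phi_k-\Phi_{k-1}&=(g-1)(\pi+b)+g\beta_2+O(1/L)\\
&=\big[\beta_1(\pi+b)+\beta_2\big]+(\beta_0+g\beta^2)(\pi+b)+g\beta\beta_2+O(1/L).
\end{align*}
The bracket is a martingale difference of variance $O(1/L)$. As $\beta_0$ is bounded, $\E|\beta|^2\le C\E|\beta_0|+C/L$. So the other terms have $L^1$ norm at most $C\E|\beta_0|+C/L$.

Let $f_k$ be the maximum of $\E|\Phi_k|$ over the two types. At step $k$ we have $\E|\beta_0|\le C(1+f_{k-1})/L$. Summation gives $f_k\le C+CL^{-1}\sum_{i<k}f_i$. Since $k\le\Lambda L$, Gronwall's inequality yields $f_k\le C$, which proves (a).

(b) By (a), \eqref{basic} and Cauchy--Schwarz, $\E|\mathcal E_k|\le Cm_kL^{-1/2}$. Sum \eqref{step} and apply Doob's inequality to $\sum_i\Delta_i$. This proves the first bound. The argument used only that $\Xi_k$ is deterministic, has a bounded number of columns, and satisfies $|\Xi_k|^2\le CL$. Applying it to $\sqrt L(e,e')$ proves the second bound.

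(c) Apply block inversion to $\tG^{-1}$ at a vertex $v$. The $v$-th row of $\tG\Xi$ is the transpose of
\[
\tG_{vv}\big(\chi_v+z\,\Xi^{(v)T}\tG^{(v)}w_v\big).
\]
Here $\Xi^{(v)}$ omits row $v$, the matrix $\tG^{(v)}$ is the inverse of $\tG^{-1}$ with $v$ deleted, and $w_v$ lists the noise entries at $v$. The vector $w_v$ is independent of $\tG^{(v)}$. By \eqref{bounded} and \eqref{moments}, the row has fourth moment at most $C(1+|\chi_v|^4)$. Hence, by \eqref{xi},
\[
\E\sum_v|h_v|^4\le CL^{-2}\sum_v(1+|\chi_v|^4)\le CL^{-\kappa}.
\]

Next put $\mathfrak b=L^{\kappa/12}$. Write $w=w^\flat+w^\sharp$, where $w^\flat_v$ is $w_v\mathbf 1\{|w_v|\le\mathfrak b\}$ minus its mean, and split $u=u^\flat+u^\sharp$ accordingly. The entries of $w^\sharp$ are centered, with variance $O(\mathfrak b^{-2})$ and bounded fourth moment. The entries of $w^\flat$ are centered and bounded by $2\mathfrak b$. Thus
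\[
\E_{k-1}|u^\sharp|^4\le C\mathfrak b^{-4}+C\sum_v|h_v|^4,\qquad\E_{k-1}|u^\flat|^8\le C\mathfrak b^8 .
\]
Distinguishing which of $|u^\flat|$ and $|u^\sharp|$ is larger, we get
\[
|u|^4\mathbf 1\{|u|>\mathfrak b^3\}\le16|u^\sharp|^4+256\,\mathfrak b^{-12}|u^\flat|^8.
\]
Since $\mathfrak b^{-4}=L^{-2\ep}$, this proves (c).
\end{proof}

\subsection{The martingale approximation}

Let $D_k=D_k(\tau)$ be $\Delta_k\mathbf 1\{|u|\le L^{\kappa/4}\}$ minus its $\E_{k-1}$-expectation, and put $M_k=\sum_{i\le k}D_i$. These also depend on the scale $L$. By \eqref{xi}, \eqref{basic} and Lemma \ref{apriori}(c),
\begin{equation}\label{D}
|D_k|\le CL^{1/2-\ep},\qquad\E_{k-1}|D_k|^2\le Cm_k,\qquad\E|D_k-\Delta_k|^2\le Cm_kL^{-2\ep}.
\end{equation}

\begin{lemma}\label{mart}
We have $\E\max_{i\le k}|U_i-M_i|\le CL^{1/2-\ep}$.
\end{lemma}

\begin{proof}
By \eqref{step}, \eqref{D} and Doob's inequality, it suffices to show that
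\begin{equation}\label{goal}
\E|\mathcal E_k|^2\le Cm_kL^{-2\ep},\qquad\E|\E_{k-1}\mathcal E_k|\le Cm_kL^{-1/2-\ep}.
\end{equation}
We have $|g-1|\le C\min(1,|\beta|)$. Splitting according to whether $|u|\le L^{\kappa/4}$, we find
\[
\E|\mathcal E_k|^2\le C(|\chi|^4+L^\kappa)/L+CL^{-2\ep}.
\]
Together with \eqref{xi}, this gives the first bound.

For the second, write $g-1=g\beta^2+\beta_0+\beta_1$. Since $|g\beta^2|\le C\min(|\beta|,|\beta|^2)$, the same splitting and Cauchy--Schwarz give
\[
\E|g\beta^2||\chi+u|^2\le C(|\chi|^2+L^{\kappa/2})/L+CL^{-1/2-\ep}.
\]
The variable $\beta_0$ is determined by $X_{k-1}$, so it contributes at most $Cm_k\E|\beta_0|\le Cm_k/L$. For $\beta_1$, we have $\E_{k-1}\beta_1=0$, and $|\E_{k-1}\beta_1uu^T|\le C/L$ by \eqref{moments}.

There remain the cross terms, in which $\chi$ multiplies
\[
\E_{k-1}\beta_1u=c_3z^2\Big(\sum_vh_v+\sum_v(\tG_{vv}-1)h_v\Big).
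\]
They occur only if vertex $k$ is a row, and then $Q\Xi=0$. With $\mathbf 1$ the all-ones vector, it follows that $\sum_vh_v^T=z\mathbf 1^TQ(\tG-I)\Xi$. This is bounded in $L^1$ by Lemma \ref{apriori}(b) and $\|\tG-G\|\le C/L$. The same facts and \eqref{bounded} give $\E|\tG_{vv}-1|^2\le CL^{-1/2}$. By Cauchy--Schwarz and $|h|\le C$, the second sum is then $O(L^{1/4})$ in $L^1$. The cross terms therefore contribute $O(|\chi|L^{-3/4})$, and \eqref{goal} follows.
\end{proof}

\subsection{Covariances across scales}

For $r\times r$ matrices, write $(H\otimes H')_{abcd}=H_{ab}H'_{cd}$ and $\langle H,H'\rangle_{abcd}=H_{ac}H'_{bd}+H_{ad}H'_{bc}$.

\begin{lemma}\label{cov}
Let $L\le L'$. Suppose that $(\tau,k_0)$ is $L$-admissible and $(\tau',k_0)$ is $L'$-admissible. Put $F(n,d)=n^2d/(\tau\tau'-nd)$. There are deterministic arrays $\mathbf c_k$ such that
\[
\sum_{k\le k_0}\E\big|\E_{k-1}[D_k(\tau)\otimes D_k(\tau')]-\mathbf c_k\big|
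+\Big|\sum_{k\le k_0}\mathbf c_k-F(n_{k_0},d_{k_0})\langle\Sigma,\Sigma\rangle\Big|\le CL^{1-\ep}.
\]
\end{lemma}

\begin{proof}
Primes refer to $\tau'$ and $L'$. By \eqref{D}, replacing $D_k,D_k'$ by $\Delta_k,\Delta_k'$ costs $Cm_kL^{-\ep}$ in $L^1$. Let $J=h^Th'$, which is bounded. By \eqref{moments},
\begin{equation}\label{wick}
\E_{k-1}[\Delta_k\otimes\Delta_k']=\langle\chi\chi^T,J\rangle+\langle J,\chi\chi^T\rangle+\langle J,J\rangle+\text{terms containing $c_3$ or $c_4$}.
\end{equation}
By Cauchy--Schwarz, the last terms are at most $Cm_k(\sum_v|h_v|^4+\sum_v|h'_v|^4)^{1/2}$. By Lemma \ref{apriori}(c), this is $O(m_kL^{-\kappa/2})$ in $L^1$.

We now compute $J=zz'\Xi^TGQG'\Xi+O(1/L)$. Evaluate $n,d,U,U'$ at $k-1$, and put $\rho=nd/(\tau\tau')$. Then $|\rho|\le1-1/\Lambda$ and $\zeta'-\zeta=(\tau'-\tau)(1-\rho)$. We use \eqref{inverse} and the identities
\[
RR'=\frac{R-R'}{\zeta'-\zeta},\qquad RXX^TR'=\frac{\zeta R-\zeta'R'}{\zeta'-\zeta}.
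\]
Up to $O(1/L)$, they give
\[
J=\begin{cases}
\dfrac{zz'}{1-\rho}\Big(n\Sigma_n+\dfrac{(\tau'+n)U-(\tau+n)U'}{\tau'-\tau}\Big)&\text{if $k$ is a column},\\[3mm]
\dfrac1{1-\rho}\Big(\rho\Sigma_n+\dfrac{(1+d/\tau)U-(1+d/\tau')U'}{\tau'-\tau}\Big)&\text{if $k$ is a row}.
\end{cases}
\]
Set $\iota_k=nzz'/(1-\rho)$ for a column and $\iota_k=\rho/(1-\rho)$ for a row. We claim that
\begin{equation}\label{J}
\E|J-\iota_k\Sigma|\le C(L^{-\kappa}+L^{-1/4})\le CL^{-\ep}.
\end{equation}

Suppose first that $|\tau'-\tau|\ge L^{3/4}$. Since $L'\le C|\tau'-\tau|+CL$, we have $L'/|\tau'-\tau|\le CL^{1/4}$. By Lemma \ref{apriori}(b), the terms containing $U,U'$ have $L^1$ norm at most $CL'^{1/2}/|\tau'-\tau|\le CL^{-1/4}$. Also $n|\Sigma_n-\Sigma|\le CL^{1-\kappa}$. This gives \eqref{J}.

If $|\tau'-\tau|<L^{3/4}$, replace $\tau'$ by $\tau'+2L^{3/4}$. Both $J$ and $\iota_k$ are analytic and bounded on a disc of radius $cL'$ about $\tau'$, because admissibility holds there with $2\Lambda$ in place of $\Lambda$. For large $L$ the replacement thus changes them by $O(L^{-1/4})$, and the first case applies. For bounded $L$, \eqref{J} is trivial.

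Define $\mathbf c_k$ by the three main terms of \eqref{wick}, with $\iota_k\Sigma$ in place of $J$. The bound on the first sum in the lemma follows from \eqref{J}.

Along the row steps, $\iota_k$ is bounded and has bounded total variation. The partial sums of $\xi_i\xi_i^T-\Sigma$ are $O(L^{1-\kappa})$. By summation by parts, we may therefore replace $\chi_k\chi_k^T$ by $\Sigma$ in the row steps, at a total cost $O(L^{1-\kappa})$. The coefficient of $\langle\Sigma,\Sigma\rangle$ is then
\[
2\iota_k+\iota_k^2=\frac{2\rho-\rho^2}{(1-\rho)^2}=\partial_nF\quad\text{for a row},\qquad
\iota_k^2=\frac{n^2}{\tau\tau'(1-\rho)^2}=\partial_dF\quad\text{for a column}.
\]
In both cases this equals $F(n_k,d_k)-F(n_{k-1},d_{k-1})+O(1/L)$, and the sum telescopes.
\end{proof}

The function $F$ is the covariance of $Z$. Indeed, for $\tau=L\sigma$ and $\tau'=L'\sigma'$ with $|\sigma|,|\sigma'|>\sqrt y$,
\begin{equation}\label{Zcov}
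\begin{split}
\E\,Z(\log L,1+\sigma)\otimes Z(\log L',1+\sigma')
&=\sum_{m\ge1}\Big(\frac{y}{\sigma\sigma'}\Big)^m\Big(\frac L{L'}\Big)^{m+1/2}\langle\Sigma,\Sigma\rangle\\
&=\frac{F(L,yL)}{\sqrt{LL'}}\langle\Sigma,\Sigma\rangle .
\end{split}
\end{equation}

\subsection{The coupling and finishing the proof}\label{sec4.4}

We use the following theorem of Goldstein \cite{Go}. \emph{Let $(Y_\ell)$ and $(Y'_\ell)$ be random sequences in a Polish space. If the total variation distance between $(Y_\ell)_{\ell\ge\ell_0}$ and $(Y'_\ell)_{\ell\ge\ell_0}$ tends to zero as $\ell_0\to\infty$, then the sequences can be coupled so that almost surely $Y_\ell=Y_\ell'$ for all large $\ell$.}

To check its hypothesis we combine Lindeberg's replacement method with Gaussian smoothing, as in Yurinskii's coupling \cite{Yu}. Let $|\cdot|_1$ denote the sum of the absolute values of the entries of a matrix.

\begin{lemma}\label{tv}
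Let $\mathbf M=\sum_k\mathbf D_k$ be a finite sum of martingale differences in $\R^d$, with conditional covariance matrices $\mathbf C_k$. Let $\mathbf Z\sim N(0,\mathbf C)$, and let $\gamma$ be a standard Gaussian vector independent of both. With an absolute constant $C$,
\[
d_{TV}(\mathbf M+\gamma,\mathbf Z+\gamma)\le C\Big(\sum_k\E|\mathbf D_k|^3+\sum_k\E|\mathbf C_k-\E\mathbf C_k|_1+\Big|\sum_k\E\mathbf C_k-\mathbf C\Big|_1\Big).
\]
\end{lemma}

\begin{proof}
For a Borel set $\mathcal B$, put $f(x)=\mathbb P(x+\gamma\in\mathcal B)$. Differentiating the Gaussian density shows that the derivatives of $f$ of order at most three, in unit directions, are bounded by an absolute constant. Take $\mathbf Z_k\sim N(0,\E\mathbf C_k)$, independent of each other and of the filtration. Put $\mathbf T_k=\sum_{i<k}\mathbf D_i+\sum_{i>k}\mathbf Z_i$.

Expand $\E f(\mathbf T_k+\mathbf D_k)-\E f(\mathbf T_k+\mathbf Z_k)$ at $\mathbf T_k$. The linear terms vanish, and the quadratic terms differ by at most $C\E|\mathbf C_k-\E\mathbf C_k|_1$. The remainders are at most $C\E|\mathbf D_k|^3$, since $\E|\mathbf Z_k|^3\le C(\E|\mathbf D_k|^2)^{3/2}$. Sum over $k$. Finally, Gaussian interpolation between the two covariance matrices gives $|\E f(\sum_k\mathbf Z_k)-\E f(\mathbf Z)|\le C|\sum_k\E\mathbf C_k-\mathbf C|_1$.
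\end{proof}

\begin{proof}[Proof of Theorem \ref{tool}]
\emph{Step 1: a grid.} Let $A=\lceil108/\kappa\rceil$ and $L_\ell=\ell^A$. Then
\[
L_\ell^{-\ep}\le\ell^{-18},\qquad L_{\ell+1}/L_\ell=1+O(1/\ell),\qquad \delta\le1/(4A).
\]
For each $j\in\mathcal J$, take the circle $|\sigma-(\alpha_j-1)|=3\varrho$ and remove two open arcs centered at its real points. Let these arcs together make up a fraction $\omega=1/(100A)$ of the circle. Call the union of the remaining arcs $\mathcal K$; it is invariant under conjugation. Let $\mathcal N_\ell\subset\mathcal K$ be a set of $O(\ell^3)$ points with spacing at most $\ell^{-3}$ along each arc, endpoints included.

Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ inside $\{|\sigma|>\sqrt y,\ \Im\sigma\ne0\}$. By (A2), there are deterministic $\Lambda$ and $\ell_*$ such that $(L_\ell\sigma,k(L_{\ell+1}))$ is $L_\ell$-admissible for all $\sigma\in\mathcal K'$ and $\ell\ge\ell_*$. For such $\ell$, let the vectors $\mathbf M_\ell$ and $\mathbf Z_\ell$ list, for $\sigma\in\mathcal N_\ell$, the real and imaginary parts of the entries of
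\[
L_\ell^{-1/2}M_{k(L_\ell)}(L_\ell\sigma)\qquad\text{and}\qquad Z(\log L_\ell,1+\sigma),
\]
respectively.

\emph{Step 2: coupling on the grid.} Fix $\xi$ as above. Apply Lemma \ref{tv} to the concatenated vectors $(\ell\mathbf M_\ell)_{\ell_0\le\ell\le\ell_1}$ and $(\ell\mathbf Z_\ell)_{\ell_0\le\ell\le\ell_1}$, setting the increments of block $\ell$ to zero after time $k(L_\ell)$. By \eqref{D}, $\sum_k\E|D_k|^3\le CL^{3/2-\ep}$ at scale $L$. Minkowski's inequality therefore bounds the third-moment term by
\[
C\Big(\sum_{\ell\ge\ell_0}\ell^4L_\ell^{-\ep/3}\Big)^3\le C/\ell_0 .
\]

For the covariance terms, consider blocks $\ell\le\ell'$. Only steps $k\le k(L_\ell)$ contribute. Since $D_k(\bar\tau)=\overline{D_k(\tau)}$, and likewise for $Z$, covariances of real and imaginary parts are linear combinations of those in Lemma \ref{cov} and \eqref{Zcov}. By (A2), $F(L,p_L)-F(L,yL)=O(L^{1-\kappa})$. Centering a conditional covariance at its mean, rather than at $\mathbf c_k$, at most doubles its $L^1$ deviation. So each pair of coordinates contributes at most
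\[
C\ell\ell'(L_\ell L_{\ell'})^{-1/2}L_\ell^{1-\ep}\le C\ell\ell'L_{\ell'}^{-\ep}.
\]
There are $O(\ell^3\ell'^3)$ such pairs, so the total is at most $C\sum_{\ell'\ge\ell_0}\ell'^{\,9}L_{\ell'}^{-\ep}\le C/\ell_0$. The resulting total variation bound does not depend on $\ell_1$, so it also holds for the infinite sequences.

Now let $\xi$ be random, and take $(W_m)$ independent of it. Let $\gamma_\ell,\gamma_\ell'$ be standard Gaussian vectors, independent of each other and of everything else. Put
\[
Y_\ell=(\xi,\ \ell\mathbf M_\ell+\gamma_\ell),\qquad Y'_\ell=(\xi,\ \ell\mathbf Z_\ell+\gamma_\ell').
\]
After padding with zeros, these lie in one Polish space. For every $C_0$, the total variation distance between their tails from $\ell_0$ on is at most
\[
\mathbb P\Big(\sup_nn^\kappa|\Sigma_n-\Sigma|>C_0\Big)+C(C_0)/\ell_0 .
\]
By (A3) this distance tends to zero, so Goldstein's theorem applies.

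By the transfer theorem \cite[Theorem 6.10]{Ka}, we can realize the coupling on an extension of the original space, together with the variables $(\xi',(W_m),(\gamma'_\ell))$ that generate $Y'$. Eventual equality of $Y_\ell$ and $Y_\ell'$ forces $\xi'=\xi$. Thus $(W_m)$ is independent of $\xi$. The largest coordinate of $\gamma_\ell$ or $\gamma_\ell'$ is almost surely $O(\sqrt{\log\ell})$ in absolute value. Hence
\begin{equation}\label{grid}
\max_{\sigma\in\mathcal N_\ell}\big|L_\ell^{-1/2}M_{k(L_\ell)}(L_\ell\sigma)-Z(\log L_\ell,1+\sigma)\big|=O(\ell^{-1/2})\quad\text{almost surely}.
\end{equation}

\emph{Step 3: filling in the grid.} For $L_\ell\le N<L_{\ell+1}$, put $V_N(\sigma)=L_\ell^{-1/2}U_{k(N)}(L_\ell\sigma)$. Maxima over $N$ refer to this range. The next three estimates concern only the data, and we prove them conditionally on $\xi$.

First, Lemma \ref{mart} and Markov's inequality give
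\[
\mathbb P\Big(\max_{\sigma\in\mathcal N_\ell}\max_N\big|V_N(\sigma)-L_\ell^{-1/2}M_{k(N)}(L_\ell\sigma)\big|>1/\ell\Big)\le C\ell^{-14}.
\]

Second, by (A2), \eqref{xi} and \eqref{D}, the conditional variances of $D_k$ over $k(L_\ell)<k\le k(L_{\ell+1})$ sum to at most $CL_\ell/\ell$. For a real martingale with increments bounded by $b$ and total conditional variance at most $v$, Freedman's inequality \cite{Fr} bounds the probability of a maximal deviation $x$ by $2\exp(-x^2/(2v+2bx))$. Therefore
\[
\mathbb P\Big(\max_{\sigma\in\mathcal N_\ell}\max_N\big|(M_{k(N)}-M_{k(L_\ell)})(L_\ell\sigma)\big|>L_\ell^{1/2}\ell^{-1/3}\Big)\le C\ell^3e^{-c\ell^{1/3}}.
\]

Third, Cauchy's estimate bounds $\sup_{\mathcal K}|\partial_\sigma V_N|$ by a constant times the area integral of $|V_N|$ over $\mathcal K'$. By Lemma \ref{apriori}(b),
\[
\mathbb P\Big(\max_N\sup_{\mathcal K}|\partial_\sigma V_N|>\ell^2\Big)\le C\ell^{-2}.
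\]

All three bounds are summable. Put $f_N(\sigma)=V_N(\sigma)-Z(\log L_\ell,1+\sigma)$. Borel--Cantelli, \eqref{grid} and Lemma \ref{Zreg} give, almost surely,
\begin{equation}\label{arcs}
\sup_{\mathcal K}|f_N|=O(\ell^{-1/3})=O(N^{-1/(3A)}).
\end{equation}

\emph{Step 4: crossing the real axis.} By \eqref{UK} and Lemmas \ref{Zreg} and \ref{Kreg}, for large $N$ the function $f_N$ extends analytically to a neighborhood of the disc $|\sigma-(\alpha_j-1)|\le3\varrho$, and is $O(N^{1/2})$ on that disc. From a point of the concentric disc of radius $2\varrho$, the Poisson kernel is at most $5$. So the removed arcs have harmonic measure at most $5\omega$. The logarithm of the modulus of each entry of $f_N$ is subharmonic. With \eqref{arcs}, this gives, on the smaller disc,
\[
\log|f_N|\le O(1)+\Big(-\frac{1-5\omega}{3A}+\frac{5\omega}2\Big)\log N\le O(1)-\frac{\log N}{4A}.
\]

Finally, let $|\alpha-\alpha_j|\le\varrho$ and $\sigma=(N/L_\ell)(\alpha-1)$. For large $N$ this point lies in the smaller disc. By \eqref{UK}, Lemma \ref{Zreg} and $N/L_\ell=1+O(1/\ell)$,
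\[
\sqrt N\big(K_N(\alpha)-\Sigma_N\big)=\sqrt{L_\ell/N}\,V_N(\sigma)=Z(\log N,\alpha)+O\big(N^{-1/(4A)}+\ell^{-2/5}\log N\big).
\]
The error is $O(N^{-\delta})$, which proves \eqref{approx}.
\end{proof}

\section{Conclusion}\label{sec5}

Up to an almost sure error $O(N^{-1/2-\delta})$, the detached eigenvalues of $S_N$ and the signal parts of their eigenvectors are determined by two independent objects of fixed size. One is the sample covariance $\Sigma_N$ of the signal, which carries all the dependence between packs. The other is the stationary Gaussian process $Z$, whose law depends on the noise only through the ratio $y$. The joint limit law of \cite{Sh} is the one-time marginal of this description when the signal is i.i.d. The best possible exponent $\delta$, and the corresponding statement for correlated noise, are not determined here.

\end{document}
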